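# A single-exponential algorithm for packing rectangles with limited waste, and a barrier to the general case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We decide whether $n$ rectangles with integer sides can be packed by translation into a given rectangle in time $2^{O(n+\sqrt n\log(\omega+2))}$ times a polynomial in the input length, where $\omega$ is the area left uncovered. This is single-exponential for perfect packing with numbers of any size, and for arbitrary packing with numbers of $O(\sqrt n)$ bits. In these cases it answers a question of Fernandez de la Vega and Zissimopoulos. The unrestricted question remains open, but we reduce 3-SAT with $N$ clauses, in polynomial time, to the packing of only $O(N/\log N)$ rectangles. A positive answer in general would therefore solve 3-SAT in time $2^{O(N/\log N)}$, which is beyond the recent refutations of the Exponential Time Hypothesis.

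*Keywords:* Rectangle packing; Exact algorithms; Planar separators; Induced matchings

## 1. Introduction

Let $L$ be a list of $n$ axis-parallel rectangles, called pieces, and let a box of width $W$ and height $H$ be given. We say that $L$ *packs* into the box if the pieces can be translated into it with disjoint interiors. This test underlies strip packing, two-dimensional bin packing and the two-dimensional knapsack problem [10]. Unless stated otherwise, all dimensions are positive integers smaller than $2^\ell$, and $\log$ is to base 2. With $S(L)$ the total area of the pieces, the *waste* is

$$\omega=WH-S(L).$$

We may assume $\omega\ge0$. The case $\omega=0$ is known as the perfect packing problem [12].

Fernandez de la Vega and Zissimopoulos [7] needed this test in their approximation scheme for strip packing. They carried it out in $(n!)^3$ steps and asked whether $C^n$ steps suffice for some absolute constant $C$. In one dimension such bounds follow from dynamic programming over subsets [11]. In two dimensions, the published worst-case bounds known to us have the form $2^{O(n\log n)}$ [13, 14, 16]. We shall prove the following theorem.

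**Theorem 1.** *One can decide whether $L$ packs into the box, and find a packing if there is one, deterministically within either of the time bounds*

(i) $2^{O(n+\sqrt n\,\log(\omega+2))}\,\ell^{O(1)}$;

(ii) $2^{\,n+O(\ell\sqrt n)}$.

*If $\omega=0$, then $2^{O(n)}$ steps, counting additions, subtractions and comparisons at unit cost, suffice even for arbitrary real dimensions.*

In particular, the time is $2^{n+o(n)}$ when the dimensions are polynomially bounded.

**Corollary 1.** (a) *If $\ell=O(\sqrt n)$, then optimal strip packings, optimal packings into bins, and packable sublists of maximum area can be found in time $2^{O(n)}$.*

(b) *For arbitrary $\ell$, one can in time $2^{O(n)}\ell^{O(1)}$ either pack $L$ into the box enlarged by the factor $1+2^{-\sqrt n}$ in both directions, or certify that $L$ does not pack into the original box.*

Our second theorem shows what it would take to remove the restriction on the waste. A *binary constraint system* consists of variables with a common finite domain and of constraints, each of which lists the allowed pairs of values for two variables.

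**Theorem 2.** *There is a polynomial time algorithm with the following property. Given a binary constraint system with $N$ constraints and domain size $2^t$, and an integer $b$ with $1\le t\le b\le(\log N)/20000$, it constructs a list of $n$ pieces and a square box with*

$$n=\Theta(Nt/b),\qquad \ell=O(b\sqrt n),$$

*such that the list packs into the box if and only if the system is satisfiable. All sides of all pieces lie between $(1-1/n)W/\sqrt n$ and $(1+1/n)W/\sqrt n$.*

**Corollary 2.** *Suppose that packing can be decided in time $2^{O(n)}$ for lists of such nearly equal squares with $\ell=O(\sqrt n\log n)$. Then*

(a) *3-SAT with $N$ clauses can be solved in time $2^{O(N/\log N)}$;*

(b) *a nondeterministic multitape Turing machine with a constructible time bound $T$, at least the input length, can be simulated in deterministic time $2^{O(T/\log T)}$.*

Under the Exponential Time Hypothesis, Theorem 2 would have answered the question of [7] in the negative. That hypothesis has been refuted in two recent preprints [5, 15], so we state implications only. The best bound we know for 3-SAT with $N$ clauses is $2^{O(N/\sqrt{\log N})}$ [15], and a simulation of nondeterministic machines in time $2^{o(T)}$ has only just been obtained [18]. None of our proofs uses these results.

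By Theorem 2, even a packing algorithm with time bound $2^{o(n\sqrt{\log n})}\ell^{O(1)}$ would improve on [15]. The theorem also explains the threshold in Theorem 1. For constant $b$ its lists have $\log(\omega+2)=O(b\sqrt n)$. Hence a $C^n$ algorithm for waste up to $2^{g(n)\sqrt n}$, where $g$ tends to infinity however slowly, would solve 3-SAT in time $O(2^{\varepsilon N})$ for every $\varepsilon>0$. It would itself be a refutation of the hypothesis.

Several ingredients come from earlier work. The description of a tiling by linear equations on a planar graph goes back to Brooks et al. [4]. Adamaszek and Wiese [1] used separators in approximate packing, and we use the separator theorem of Djidjev [6]. Grandoni et al. [8] encoded subset sums in nearly square pieces. Socała [17] compressed 3-SAT by a logarithmic factor into a weighted matching problem, where the weight of an item depends on the place it receives. Our main difficulty is that a rectangle has the same width wherever it is put. We overcome it with the induced matchings of Alon et al. [2], used much as Birk et al. [3] use induced matchings to share a channel without interference.

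## 2. Proof of Theorem 1

We complete a packing to a tiling and describe the tiling by equations that involve no coordinates. We then check these equations in an order for which few partial sums have to be remembered. Two propositions are needed first.

**Proposition 2.1.** *If $L$ packs into the box, then the box can be tiled by the pieces and at most $4n+1$ further rectangles, called fillers, all with integer coordinates.*

**Proof.** Rounding all coordinates down preserves a packing. In each horizontal strip of unit height take the maximal empty intervals, and glue together identical intervals of consecutive strips. This gives the fillers. Their bottom sides are pairwise disjoint closed segments.

Suppose that the bottom side $[x,x']\times\{y\}$ of a filler contains no corner of a piece. If $y=0$, it is the whole bottom of the box. If $y>0$, the pieces or walls bounding it on the left and right continue into the strip below. A piece lying between them in that strip would have a corner on the segment. So $[x,x']$ is also a maximal empty interval of the strip below, a contradiction. Hence all bottom sides but at most one contain one of the $4n$ corners. □

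A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that every edge lies in a bag and every vertex lies in a nonempty interval of bags.

**Proposition 2.2.** *Let a planar graph have $v$ vertices with positive integer costs $c(u)$, and let $\sigma=(\sum_u c(u)^2)^{1/2}$. Then a path decomposition in which every bag has total cost $O(\sigma)$ exists and can be found with $2^{O(v)}$ operations.*

**Proof.** Djidjev's theorem [6] gives an absolute constant $c_0$ such that, for any non-negative vertex weights, the vertices can be split into sets $X,Y,Z$ as follows: no edge joins $X$ to $Y$, each of $X,Y$ has at most $2/3$ of the total weight, and $Z$ has cost at most $c_0\sigma$.

Use the weights $c(u)^2$ and find such a split by exhaustive search. Decompose $X$ and $Y$ recursively, giving the empty graph one empty bag. Concatenate the two sequences and add $Z$ to every bag. Each bag costs at most $c_0\sigma\sum_{i\ge0}(2/3)^{i/2}$. □

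Section 2.1 turns tilings into systems of equations, Section 2.2 solves these systems, and Section 2.3 concludes the proof.

### 2.1. Reduction of tilings to equations on a planar graph

For a point $z$, let $Q_z$ be the indicator function of $z+[0,\infty)^2$. The indicator function of $[x,x')\times[y,y')$ is

$$Q_{(x,y)}-Q_{(x',y)}+Q_{(x',y')}-Q_{(x,y')}.\tag{1}$$

Accordingly, give the sign $+$ to the SW and NE corners of a tile and the sign $-$ to the other two. For the box itself, reverse these signs.

A *plan of order $r$* is a connected planar graph made of the following parts.

- There are $r+1$ disjoint 4-cycles $R_0,\dots,R_r$, each with its vertices marked SW, SE, NE, NW in cyclic order. The cycle $R_0$ stands for the box.
- There is a perfect matching, whose edges we call *links*. Each link joins two vertices of opposite signs on different cycles.

We fix any plane embedding of each plan. Suppose that every $R_i$ is given a positive size $(w_i,h_i)$, with $(w_0,h_0)=(W,H)$. Each directed edge of $R_i$ then has a displacement $\pm(w_i,0)$ or $\pm(0,h_i)$, according to the marks of its ends. Links have displacement zero. The sizes *fit* the plan if the displacements add up to zero around every face.

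**Proposition 2.3.** *Rectangles of sizes $(w_i,h_i)$, $1\le i\le r$, tile the box if and only if these sizes fit some plan of order $r$. A tiling can be computed from the plan and the sizes in polynomial time.*

**Proof.** Suppose that the sizes fit a plan. Face boundaries generate the cycle space, so the displacements are the differences of points assigned to the vertices. Translate these points so that $R_0$ becomes the box. Every $R_i$ becomes a rectangle of the required size, and linked corners coincide. By (1), the terms of $\sum_{i\ge1}\mathbf 1_{R_i}-\mathbf 1_{R_0}$ cancel in pairs along the links. So the rectangles tile the box.

Conversely, take a tiling and a point which is a corner of a tile. If it is a corner of the box, link the corner of the tile to that of the box. Otherwise the tiles having a corner there occupy either two adjacent quadrants or all four. Link the two corners in the first case. In the second case, link the corners of the two upper tiles and those of the two lower tiles.

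Linked corners have opposite signs, and shrinking the tiles slightly gives a plane drawing. The graph is connected, since a component avoiding $R_0$ would by (1) give a nonempty sum of indicator functions equal to zero. The sizes fit, because the displacements are differences of actual points. □

Unlabelled planar graphs on $v$ vertices have encodings of $O(v)$ bits which can be decoded in polynomial time [19]. By trying all markings of their vertices and edges, we can list all plans of order $r$, up to isomorphism, in time $2^{O(r)}$.

### 2.2. An algorithm for a fixed plan

**Proposition 2.4.** *Let a plan of order $r$ be given, where $n\le r\le5n+1$. Within the time bound* (i), *one can find, if they exist, sizes which fit the plan and consist of the $n$ pieces and of $r-n$ fillers with integer sides and total area at most $\omega$.*

**Proof.** Form a bipartite graph $J$ whose vertices are the cycles $R_i$ and the faces. Join $R_i$ to a face $F$ if an edge of $R_i$ lies on $F$. The graph $J$ is planar: insert a vertex in each face, join it to the boundary, contract each $R_i$, and delete the surplus edges.

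We process the edges of $J$ in an order to be fixed below. On first meeting a cycle $R_i$ with $i\ge1$, we choose for it an unused piece or a filler, keeping the total area of the fillers at most $\omega$. At the edge $R_iF$, we add to a running sum for $F$ the displacements of the edges of $R_i$ on the boundary walk of $F$. After the last edge at $F$, this sum must be zero. At the end, all pieces must have been used.

Call a vertex of $J$ *active* if it meets both processed and unprocessed edges. The possible continuations depend only on the following *state*: the set of pieces used, the area of the fillers used, the sizes of the active cycles, and the sums of the active faces. We compute the reachable states step by step, removing duplicates by sorting. Each state has at most $n+\omega^2$ successors, so it remains to bound the number of states.

The plan has $M=12(r+1)$ directed edges, and each lies on exactly one boundary walk. Let $f$ be the length of the walk of a face $F$. The pieces and the box have $8(n+1)\le M$ directed sides in all, and their contribution to the sum of $F$ is a sum over at most $f$ of these. It therefore takes at most $\sum_{i\le f}\binom Mi\le(eM/f)^f$ values. The fillers contribute an integer vector with coordinates of absolute value at most $2\omega$. Define

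$$c(F)=\lceil f\ln(eM/f)+2\ln(4\omega+1)\rceil,\qquad c(R_i)=1+\lceil\ln(n+\omega^2)\rceil .$$

The information stored at an active vertex $u$ takes at most $e^{c(u)}$ values.

Since $x\ln^2(e/x)\le2$ for $0<x\le1$, and the lengths $f$ add up to $M$, we have

$$\sum_F f^2\ln^2(eM/f)\le 2M\sum_F f=2M^2 .$$

As $J$ has $O(n)$ vertices, it follows that

$$\sigma=\Big(\sum_u c(u)^2\Big)^{1/2}=O\big(n+\sqrt n\log(\omega+2)\big).$$

Apply Proposition 2.2 to $J$. Choose for each edge a bag containing it, and order the edges by these bags. All active vertices then lie in the bag of the edge just processed. So at each step there are at most $2^n(\omega+1)e^{O(\sigma)}$ states. □

### 2.3. End of the proof

To obtain (i), apply Proposition 2.4 to all plans of orders $n,\dots,5n+1$. This is correct by Propositions 2.1 and 2.3. If $\omega=0$, every packing is a tiling and no fillers occur. Integrality is then not used, and the dimensions are only added, subtracted and compared.

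For (ii), take a tiling given by Proposition 2.1, and its plan. Delete $R_0$ and contract the other cycles. This gives a planar graph on the tiles. Apply Proposition 2.2 with unit costs, and order the tiles by the first bag containing them.

Consider an initial segment of this order. Any of its tiles which is linked to a later tile outside the segment lies in the first bag of the segment's last tile. So only $O(\sqrt n)$ links leave the segment, including those to $R_0$. By (1), the indicator function of its union is a sum of at most $c_1\sqrt n$ terms $\pm Q_z$, where $c_1$ is a constant and the $z$ are integer points of the box.

Call a subset of the box *simple* if its indicator function has this form. There are $2^{O(\ell\sqrt n)}$ simple sets, and they can be listed as bitmaps within the same bound. Form a directed graph on the pairs (simple set, sublist of $L$). An arc adds to the set a disjoint integer rectangle, either as a filler or as a new piece of that size. Then $L$ packs if and only if (box, $L$) can be reached from $(\emptyset,\emptyset)$. Searching this graph proves (ii). □

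**Proof of Corollary 1.** For (a), use binary search on the height in the case of strip packing. For the other two problems test every sublist, and for bin packing continue by dynamic programming over subsets.

For (b), scale the axes so that the box is a square of side $Z=n2^{\lceil\sqrt n\rceil}$. Round the sides of the pieces up to integers and apply Theorem 1 to the square of side $Z+n$. A packing of the rounded list gives the required packing of $L$. Conversely, suppose that $L$ packs. Number the pieces $0,\dots,n-1$ in the order of their left sides and move piece $i$ to the right by $i$. Every piece can now be widened by 1. Doing the same vertically shows that the rounded list packs. □

## 3. Proof of Theorem 2

The pieces will stand in a square table, and the choice of the piece in a cell will encode $\Theta(b)$ bits. Since the width of a piece cannot depend on its cell, we write into its digits the contributions for *all* the cells it may occupy. Induced matchings ensure that the unwanted contributions fall into digits which the row in question does not use. A small number of further pieces then cancel them.

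We first put the constraints in additive form. Let $d=2^t$.

**Proposition 3.1.** *The constraint system can be transformed in polynomial time into an equivalent system of the following kind. There is a bipartite graph $\Gamma$ with parts $\Gamma_1,\Gamma_2$, with degrees between 1 and 3, and with at most $11N$ vertices and edges in all. Each edge $e$ carries an unknown $x_e\in\{0,\dots,d^2-1\}$, and each vertex $u$ carries an equation*

$$\sum_{e\ni u}f_{u,e}(x_e)=0.\tag{2}$$

*Each term and each left-hand side is always an integer of absolute value at most $d^2$.*

**Proof.** Give each occurrence of a variable its own copy, and chain the copies of a variable by equality constraints. Let $\Gamma_1$ consist of the $2N$ copies and $\Gamma_2$ of the at most $3N$ constraints. The edges are the at most $6N$ incidences. We read $x_e$ as a pair of values for the two variables of the constraint at $e$.

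A constraint with edges $e,e'$ gets the equation $f(x_e)-x_{e'}=0$, where $f(x)=x$ if the pair $x$ is allowed and $f(x)=-1$ otherwise. For a copy of degree 3, let $\pi,\pi',\pi''\in\{0,\dots,d-1\}$ be the values its edges propose for it. The equation $\pi+(d-1)\pi'-d\pi''=0$ says that they are equal. For degree 2 use $\pi-\pi'=0$, and for degree 1 use $0=0$. □

We fix the parameters

$$a=14\lceil b/t\rceil,\qquad q=d^{2a},\qquad \kappa=q^{48},\qquad m=2\kappa .$$

Let $k_0$ be the least multiple of $\kappa^3$ with $ak_0^2\ge1024\cdot11N$, and put $g=k_0/\kappa$ and $k=2k_0=gm$. Since $\log q\le56b$, we have $a\kappa^6\le q^{289}\le N$. Hence

$$k^2=\Theta(N/a)=\Theta(Nt/b),\qquad \log m=O(b).\tag{3}$$

Section 3.1 contains all the geometry. Sections 3.2 to 3.4 encode the equations (2) in a $k\times k$ table. Section 3.5 cancels the unwanted digits, and Section 3.6 assembles the list.

### 3.1. Reduction of a table problem to packing

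An *item* is a pair $(w,h)$ of integers of any sign. An *arrangement of order $K$* of a list of items puts them in distinct cells of a $K\times K$ table. It is *balanced* if the $w$'s add up to zero in every row and the $h$'s add up to zero in every column.

**Proposition 3.2.** *Let a list of at most $K^2$ items satisfy $\sum w=\sum h=0$ and $\sum|w|,\sum|h|\le E$, where $E$ is a positive integer. One can construct $n=(K+2)^2$ pieces, nearly equal squares as in Theorem 2, and a square box of side $2E(K+2)^4$, such that:*

(a) *if the items have a balanced arrangement of order $K$, then the pieces pack;*

(b) *if the pieces pack, then the items have a balanced arrangement of order $K+2$.*

**Proof.** Add items $(0,0)$ until there are $K^2$. Put $G=2E$ and $A=(K+2)^3G$, so that the box has side $(K+2)A$. An item $(w,h)$ gives a piece of size $(A+w,A+h)$. For every cell $(i,j)$ on the border of $\{0,\dots,K+1\}^2$ we add one more piece:

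- its width is $A+iG$ if $j=0$, is $A-iG$ if $j=K+1$, and is $A$ otherwise;
- its height is $A-jG$ if $i=0$, is $A+jG$ if $i=K+1$, and is $A$ otherwise.

Every side differs from $A$ by at most $(K+1)G<A/n$.

(a) Put the arrangement in the inner cells. Let $x_{i,j}$ be the total width of the pieces $(i,0),\dots,(i,j-1)$, and let $y_{i,j}$ be the total height of the pieces $(0,j),\dots,(i-1,j)$. Place piece $(i,j)$ at $[x_{i,j},x_{i,j+1}]\times[y_{i,j},y_{i+1,j}]$. All pieces lie in the box, and pieces in a common row or column do not overlap. Moreover,

$$|x_{i,j}-jA-iG|\le E\quad(1\le j\le K+1),\qquad |y_{i,j}-iA+jG|\le E\quad(1\le i\le K+1).$$

Consider pieces $(i,j)$ and $(i',j')$ with $i<i'$. If $j<j'$, then $x_{i,j+1}\le x_{i,j'}\le x_{i',j'}$. If $j>j'$, then $y_{i+1,j}\le y_{i',j}\le y_{i',j'}$. So they do not overlap.

(b) Divide each side of the box into $K+3$ equal parts. This gives $n$ inner grid points. Every side of every piece is longer than the spacing, so each piece has a grid point in its interior, and therefore exactly one. This arranges the pieces in a table of order $K+2$.

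The widths in each row add up to at most $(K+2)A$, and all widths add up to $nA$. So equality holds in every row. The sum of the $w$'s in a row is then a multiple of $G$ of absolute value at most $E$, and hence is zero. The same argument applies to the columns. □

### 3.2. A partition of the table into induced matchings

The next proposition is a version of the construction of Alon et al. [2, Section 2.2].

**Proposition 3.3.** *In time polynomial in $q$ one can construct a vector space $U$ of size $\kappa$ over $\mathbb F_2$, a set $\Delta\subseteq U$ with $|\Delta|\ge7\kappa/8$, and for each $s\in\Delta$ a subspace $U_s$ of size $q^2$ with $(s+U_s)\cap\Delta=\{s\}$.*

**Proof.** Let $\beta=\log q$. Let $U$ consist of the words of length $8\beta$ over the alphabet $\mathbb F_2^6$, and let $\Delta$ consist of those with fewer than $\beta$ zero letters. The mean number of zero letters is $\beta/8$, so Markov's inequality gives $|\Delta|\ge7\kappa/8$.

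At most $(8e)^\beta<2^{5\beta}$ binary words of length $8\beta$ have weight less than $\beta$. So the greedy method gives a binary linear code of length $8\beta$, dimension $2\beta$ and minimum weight at least $\beta$. Let $U_s$ consist of the letterwise products $cs$, where $c$ is a codeword. If $c\ne0$, then $s+cs$ vanishes on the support of $c$ and so lies outside $\Delta$. In particular $cs\neq0$, and $|U_s|=q^2$. □

Let $V=U\times\mathbb F_2$, and identify $U$ with $U\times\{0\}$. We index the rows and the columns of a $k\times k$ table by the pairs $(\alpha,\lambda)\in\{1,\dots,g\}\times V$. We call $\alpha$ the *band* and $\lambda$ the *label*. The $k_0$ indices with label in $U$ are *main*, and a cell is main if its row and its column are.

The *slope* of a cell is the sum of its two labels. The cell is *open* if its slope lies in $\Delta$, and *closed* otherwise. We partition the cells into *classes*. A closed cell is a class by itself. The class of an open cell of slope $s$ is obtained by adding the same vector $v\in U_s\times\mathbb F_2$ to both labels, keeping the bands. It has $2q^2$ cells, of which $q^2$ are main. For $v\ne0$ we have $s+v\notin\Delta$, and therefore:

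$$\text{if }(i,j)\text{ and }(i',j')\text{ are distinct cells of a class, then }(i,j')\text{ is closed.}\tag{4}$$

For each class we create as many *cell items* as it has cells. Their weights will be defined later. A placement of the $k^2$ cell items in the table, one in each cell, is *regular* if every item lies in its own class.

In an open class, name two items after each point $(z_1,z_2)\in\mathbb F_q^2$. Give each main cell $c$ a direction $\theta_c\in\mathbb F_q$, using every direction $q$ times. The *value* of an item for the cell $c$ is $z_1+\theta_cz_2$.

**Proposition 3.4.** *For any prescribed values in the open main cells, there is a regular placement in which the item in each such cell has the prescribed value for it.*

**Proof.** Consider one class. The points acceptable to a main cell form a line. A set of main cells with $r\le q$ distinct directions has at most $rq$ members. Its lines cover at least $rq-\binom r2\ge rq/2$ points, and hence at least $rq$ items. By Hall's theorem the main cells can be given distinct acceptable items. The other items fill the other cells of the class. □

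### 3.3. Distribution of the equations over the table

We assign to each vertex of $\Gamma_1$ a main row, and then to each vertex of $\Gamma_2$ a main column, one vertex at a time. Each edge then lies in the cell given by its ends. The *type* of a vertex is the sequence of labels of its neighbours, in the order of assignment. For $r=1,2,3$ put $P_r=1024k_0/\kappa^r$, which is an integer.

**Proposition 3.5.** *An assignment with the following properties can be found in polynomial time:*

(a) *every edge lies in an open cell;*

(b) *every cell contains at most $a$ edges;*

(c) *for every $\tau\in U^r$, each row and each column receives at most $aP_r$ vertices of type $\tau$.*

**Proof.** Every edge and every vertex keeps a *record*, a word which grows as the assignment proceeds. An edge records the indices given to its ends. A vertex records its own index and the labels of its neighbours. Thus a letter is either one of $k_0$ indices or one of $\kappa$ labels.

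Give the empty word the *capacity* $ak_0^2/1024\ge11N$. Appending an index multiplies the capacity by $32/k_0$, and appending a label multiplies it by $32/\kappa$. A word with two indices has capacity $a$. A word with one index and $r$ labels, $1\le r\le 3$, has capacity $32^{r-1}ak_0/\kappa^r$, which lies between $a$ and $aP_r$. So every possible prefix of a record has capacity at least $a\ge14$.

We maintain the invariant that no word is a prefix of more records than its capacity. At the end this gives (b) and (c).

Assigning a vertex extends at most seven records, each by one letter. If such a record is currently $\rho$, call a letter $z$ bad for it when $\rho z$ already uses more than half of its capacity. By the invariant for $\rho$, at most $1/16$ of the relevant alphabet is bad. Every label belongs to equally many main indices, so bad letters exclude at most $7/16$ of the main indices. Condition (a) excludes at most $1/8$ of them for each of at most three neighbours. Some index remains. Choosing it preserves the invariant, since each count that changes was at most half its capacity and rises by at most 7. □

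### 3.4. Encoding of the equations

We describe the construction for the rows and $\Gamma_1$. The construction for the columns and $\Gamma_2$ is symmetric.

For each $r\le3$ and each $\tau\in U^r$, reserve $P_r$ *positions*. There are $P=3072k_0$ positions in all. By (c), we can give each $u\in\Gamma_1$ a position $p(u)$ reserved for its type and an exponent $\iota(u)\in\{0,\dots,a-1\}$, so that the vertices of one row get distinct pairs. A position $p$ is *used* in row $i$ if $p=p(u)$ for some vertex $u$ of that row. Otherwise it is *free* in row $i$.

Identify the set $\mathbb F_q$ with $\{0,\dots,d^2-1\}^a$. By (b), we can give the edges in each cell distinct components. If an edge $e$ lies in a cell $c$, and $z$ is any item of the class of $c$, let $x_e(z)$ be the component given to $e$ in the value of $z$ for $c$. These functions are the same for rows and columns.

Put $B=2d^2$. For a cell item $z$ and a position $p$, define

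$$w_p(z)=\sum B^{\iota(u)}f_{u,e}(x_e(z)).\tag{5}$$

The sum is over all edges $e$ which lie in *some* cell of the class of $z$ and whose end $u\in\Gamma_1$ has $p(u)=p$.

Call a regular placement *good* if, for every row and every position $p$ used in it, $w_p$ adds up to zero over the row, and if the symmetric condition holds for the columns.

**Proposition 3.6.** *The equations* (2) *have a solution if and only if there is a good placement.*

**Proof.** Take a regular placement. For each edge $e$, let $x_e=x_e(z)$, where $z$ is the item in the cell of $e$. Let $p$ be used in row $i$, say by the vertex $u_0$.

Let $z$ be the item in a cell $(i,j)$, and consider a term of (5). It comes from an edge at a vertex $u$, lying in a cell $(i',j')$ of the same class. Since $p(u)=p(u_0)$, the vertices $u$ and $u_0$ have the same type. So $u_0$ has a neighbour with the same label as $j'$. By Proposition 3.5(a), the cell $(i,j')$ is open. By (4), it follows that $(i',j')=(i,j)$.

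Thus, in a used position, an item contributes only for the cell which it really occupies:

$$\sum_{z\text{ in row }i}w_p(z)=\sum_{\substack{u\text{ in row }i\\ p(u)=p}}B^{\iota(u)}\sum_{e\ni u}f_{u,e}(x_e).$$

The exponents are distinct, and the inner sums have absolute value less than $B$. So the total vanishes if and only if all the inner sums do. The same holds for the columns. Hence the placement is good exactly when $(x_e)$ solves (2). By Proposition 3.4, every vector $(x_e)$ comes from some regular placement. □

### 3.5. Cancellation in the free positions

Fix a band $\alpha$ of rows and a position $p$. A cell item belongs to the band if the rows of its class do. The band has $\kappa$ main rows, each with at most $a$ vertices at position $p$. Each edge at one of these vertices contributes to $2q^2$ items a term of absolute value at most $B^a\le q^2$. Therefore

$$\sum_{z\text{ in band }\alpha}|w_p(z)|\le6a\kappa q^4\le\kappa^2.\tag{6}$$

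Let $i_1,\dots,i_\nu$ be the rows of the band in which $p$ is free. They include all its rows which are not main, so $m/2\le\nu\le m$. Let the *target* $t_p(i_1)$ be the sum of $w_p$ over all cell items of the band, and let $t_p(i)=0$ for every other row $i$ of the band.

For each $\mu\in\{1,m\}$ and each $\xi\in\{1,\dots,6\nu\}$, create two items of band $\alpha$, with $w_p=\mu\xi$ and $w_p=-\mu\xi$. They have $w_{p'}=0$ for $p'\ne p$. We call these $24\nu$ items *correctors* for $p$.

**Proposition 3.7.** *Given a good placement, the correctors can be distributed, 24 to each of $i_1,\dots,i_\nu$, so that $w_p$ adds up to $t_p(i)$ in every row $i$ of the band.*

**Proof.** For $1\le r\le\nu$, let $\sigma_r$ be the sum of $w_p$ over the cell items in the rows $i_{r+1},\dots,i_\nu$. Read subscripts modulo $\nu$ from now on, so that $\sigma_0=\sigma_\nu=0$. The rows in which $p$ is used already have sum zero. It follows that row $i_r$ needs the correction $\sigma_r-\sigma_{r-1}$, also when $r=1$.

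By (6), we can write $\sigma_r+\kappa^2=\delta_{r,1}+m\,\delta_{r,m}$ with $0\le\delta_{r,\mu}<m$. For each $\mu$, choose $2\nu$ distinct numbers $\xi_r,\xi'_r\in\{1,\dots,6\nu\}$ with $\xi_r-\xi'_r=\delta_{r,\mu}+1$. This can be done greedily. Indeed, since $m\le2\nu$, every $\xi'_r\le4\nu$ is a candidate, and each of the at most $2\nu-2$ numbers already chosen excludes at most two candidates.

Give row $i_r$ the correctors $\mu\xi_r,\ -\mu\xi'_r,\ -\mu\xi_{r-1},\ \mu\xi'_{r-1}$. Over both values of $\mu$ they add up to $\sigma_r-\sigma_{r-1}$. For each $\mu$ there remain $4\nu$ pairs of opposite correctors, and we give four pairs to each row. □

### 3.6. End of the proof

For each row and each position used in it, add 24 *blanks*. These belong to the band of the row and have all $w_p=0$. Cell items, correctors and blanks will be called *ordinary*. Put

$$K=k+24P+1 .$$

Each band then has $m(K-1)$ ordinary items. Number the classes with a given row band, column band and slope by distinct integers in $\{0,\dots,m-1\}$.

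To an ordinary item $z$ of band $\alpha$ we attach a vector with three groups of coordinates.

1. The first group is $(1,\alpha,\alpha^2)$.
2. The second group has a pair for each column band $\gamma$ and slope $s$. The pair is (1, number of the class) if $z$ is a cell item whose class has this column band and slope. Otherwise it is $(0,0)$.
3. The third group has a pair $(\chi,w_p(z))$ for each position $p$. Here $\chi=1$ if $z$ is a corrector for $p$, and $\chi=0$ otherwise.

For each row $i$, of band $\alpha$, we add a *marker*. Its vector is the negative of the following one.

1. The first group is $(K-1)(1,\alpha,\alpha^2)$.
2. The pair for $(\gamma,s)$ is (1, number of the class of $c$), where $c$ is the unique cell of row $i$ with column band $\gamma$ and slope $s$.
3. The pair for $p$ is $(24,t_p(i))$ if $p$ is free in row $i$, and $(0,0)$ if it is used.

All these vectors together add up to zero. We turn each vector into an integer $w$ by reading its coordinates as signed digits, least significant first. The first three digits have radix $K^4$ and the others have radix $m^4$. This map is linear. If it sends a nonzero vector to zero, then the first nonzero coordinate is a multiple of its radix.

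The symmetric construction for the columns defines $h$ on the cell items and brings its own correctors, blanks and markers. The items added for the rows have $h=0$, and those added for the columns have $w=0$. There are $k^2+2k(K-k)\le K^2$ items, and $\sum w=\sum h=0$. We output the pieces and the box of Proposition 3.2.

*Suppose that the system is satisfiable.* Put a good placement in a $k\times k$ corner of a table of order $K$. Complete each of its rows with its marker, its blanks, and the correctors given by Proposition 3.7. Complete its columns in the same way. The vectors in each of these rows add up to zero, and the remaining rows contain only items with $w=0$. The same holds for the columns. So the arrangement is balanced, and the pieces pack.

*Suppose that the pieces pack.* Take a balanced arrangement of order $K+2$. Consider the sum of the vectors in one of its rows, ignoring the items added for the columns. Its first three coordinates have absolute value at most $(K+2)(K-1)g^2<K^4$, so they vanish.

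By the first coordinate, a row with $j$ markers has $j(K-1)$ ordinary items. Thus $jK\le K+2$, so $j\le1$, and every ordinary item shares its row with exactly one marker. Suppose that the row contains the marker of $i=(\alpha,\lambda)$. The first three coordinates give $\sum_z(\alpha(z)-\alpha)^2=0$, where $\alpha(z)$ is the band of $z$. So all ordinary items in the row have band $\alpha$.

Only $m$ cell items of this band have a given column band and slope, so the coordinates of the second group have absolute value at most $m^2$. The band has at most $24m$ correctors for each position, each of absolute value at most $6m^2$. By (6), the coordinates of the third group have absolute value at most $2\kappa^2+144m^3<m^4$. Hence *all* coordinates of the sum vanish. The same holds for the columns.

Name rows and columns after their markers. This places the cell items in the $k\times k$ table. By the second group of coordinates, the class of the item in cell $(i,j)$ meets both row $i$ and column $j$. In particular, every closed cell holds its own item. If an item of an open class lay outside its class, then by (4) it would occupy a closed cell, which is impossible. So the placement is regular.

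By the third group, a row in which $p$ is used contains no corrector for $p$, and $w_p$ adds up to zero over its cell items. The columns behave in the same way. So the placement is good, and the system is satisfiable by Propositions 3.6 and 3.1.

Finally, $K=\Theta(k)$, so (3) gives $n=(K+2)^2=\Theta(Nt/b)$. The vectors have $O(k)$ coordinates, so $\ell=O(k\log m+\log K)=O(b\sqrt n)$. Every step takes polynomial time. This proves Theorem 2. □

**Proof of Corollary 2.** (a) Give each clause a new variable which selects one of its literals, and require the selected literal to be true. This is a binary system with $\Theta(N)$ constraints and $t=2$. Apply Theorem 2 with $b=\Theta(\log N)$.

(b) We use the block decomposition of Hopcroft et al. [9]. Let $s=\lfloor\varepsilon\log T\rfloor$. Cut time into phases of $s$ steps and the tapes into blocks of $s$ cells. Enumerate the $2^{O(T/s)}$ possibilities for the blocks visited by the heads at the starts of the phases.

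For each possibility, introduce one variable for each phase. It describes the state, the head positions, and the three blocks around each head, before and after the phase. This takes $t=O(s)$ bits. We require that it describe a legal run ending in the prescribed blocks, that consecutive phases agree on state and heads, and that the run start in the initial configuration and end by accepting. We also require each block to start with the contents it had after the last earlier phase containing it, or with its initial contents if there is no such phase.

These are $\Theta(T/s)$ constraints on at most two variables each. If $\varepsilon$ is small enough, Theorem 2 applies with $b=t$ and gives $O(T/\log T)$ pieces. The total time is $2^{O(T/\log T)}$. □

## 4. Summary and conclusions

We have shown that packing can be decided in single-exponential time whenever the waste is at most $2^{O(\sqrt n)}$, however large the dimensions are. When the waste is allowed to reach $2^{O(\sqrt n\log n)}$, $n$ nearly equal squares can express any 3-CNF formula with $\Theta(n\log n)$ clauses. We end with three remarks and questions.

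- We have not decided the question of [7] for unrestricted waste. A positive answer would require a 3-SAT algorithm faster than any known to us. Does the converse hold, that is, would a bound $2^{O(N/\log N)}$ for 3-SAT give a bound $C^n$ for packing?

- The pieces of Theorem 2 have independent widths and heights. Does the same compression exist when every piece is an exact square?

- Theorem 1 depends on planarity. Can perfect packing of three-dimensional boxes be decided in time $C^n$?
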